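\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\def\E{\mathrm{E}}
\def\cA{\mathcal{A}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cN{\mathcal{N}}
\def\ep{\varepsilon}

\begin{document}
\title{Borrowing from Marginal Trial Summaries under Covariate Shift: An Identification Threshold Set by Randomization, and an Exponential Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Published trials describe each variable separately within each arm. We determine when such reports identify the treatment effect in a target population without an outcome model. The sources are two-arm trials of common size $N$, with $d$ categorical covariates and unknown heterogeneous populations that together cover all covariate values. Their 1:1 randomization ignores the covariates and allows $J$ different arm sizes. If covariate shift holds for the pooled sources, the effect is identified if and only if $d\le J$ or an arm can consist of one participant. Under simple randomization, a number of trials polynomial in $N$ suffices. With exactly balanced arms and two covariates, infinitely many trials can leave the sign of the effect undetermined, and the ambiguity does not shrink with $N$. If all trials share one outcome distribution given the covariates, identification is restored. However, for bounded imbalance and at least $2J+2$ binary covariates, the number of trials needed for a small fixed worst-case error is $e^{\Theta(N)}$. With at least $3J+3$ binary covariates, this remains true when a logistic outcome model is known to be correct.
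\end{abstract}

\section{Introduction}
A trial that cannot recruit enough participants may borrow information from completed trials. Individual participant data (IPD) from those trials are seldom released. What is available is aggregate data (AD): for each arm, a summary of every baseline covariate and a summary of the outcome. These summaries do not say which covariate values and outcomes belong to the same person, although this link is what is needed to move an effect from one population to another.

Existing methods supply the link through a model. Matching-adjusted indirect comparison models the density ratio \citep{sig}, multilevel network meta-regression integrates an outcome model over a reconstructed covariate distribution \citep{phil}, and \citet{shi} fit a parametric effect function to subgroup results. The InMASS method of \citet{hk} fits a linear meta-regression, generates IPD from it, and reweights them to the target. Its authors argue that, under covariate shift \citep{shim}, means and variances suffice whatever the source covariate distributions are, and that $K$ source trials reduce the variance by a factor of order $K$. Their argument takes the meta-regression to be correct. It leaves open whether \emph{any} method can achieve these aims from covariate shift alone.

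The known limitations of AD do not settle this question. Population margins do not determine a regression \citep{cm}, and matching published moments can give an effect of the wrong sign \citep{es}. But trials report \emph{sample} margins, whose joint fluctuations carry information about individuals. \citet{lw} estimate a regression from group totals in this way, and joint cumulants can be recovered from marginal counts of batches drawn from one distribution \citep{batch}. In a meta-analysis, these fluctuations are confounded with unknown differences between trial populations. The closest work on that difficulty is \citet{hoshino}. He shows that, when clusters are randomly split in two and subgroup means are kept, the number of distinct subgroup sizes determines which moments of the cluster mean are identified.

This paper makes three contributions. First, for categorical covariates we give a necessary and sufficient condition for identifying the target effect. It depends on the randomization procedure of the source trials, through the set of possible arm sizes. Second, we show that when the condition fails under bounded imbalance, the ambiguity is of constant size however large the trials are. Third, we consider the strictest form of covariate shift, in which the outcome model is identical in all trials. The effect is then identified. Nevertheless, under bounded imbalance and a rank condition, every nearby outcome model can imitate the true one up to an error $e^{-cN}$ per report. In the worst case, subexponentially many reports therefore add essentially nothing to the target trial.

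Three tools are used. The estimator extrapolates a polynomial in the arm size. This is the generalized jackknife device \citep{sgo} that \citet{hoshino} also uses; he extrapolates to infinite size, and we extrapolate to size one. Both negative results rest on an exact differential identity satisfied by all report probabilities. The exponential bound then adapts the analytic WKB construction, which is standard in microlocal analysis \citep{sj}, to build indistinguishable distributions of trial populations.

Section \ref{sec-prelim} fixes the setting, and Section \ref{sec-method} states the results. Section \ref{sec-num} works through two exact calculations, and Section \ref{sec-disc} discusses implications and open cases. All proofs are in Appendix \ref{app}.

\section{Preliminaries}\label{sec-prelim}

\subsection{Estimand: Treatment effect in the target population}
Let $X=(X_1,\dots,X_d)$ take values in a finite product set $\cX$, each covariate having at least two levels. Continuous covariates are treated in Section \ref{sec-cont}. The potential outcomes $Y_0,Y_1$ lie in $[0,1]$. In the target population, $X$ has law $P_T$ and $(Y_0,Y_1)$ has conditional law $Q(\cdot\mid x)$. We write $P\otimes Q$ for the joint law formed from a covariate law $P$ and $Q$. With $m_j(x)=\E_Q[Y_j\mid X=x]$, the estimand is
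\[
\delta_T=\sum_{x\in\cX}P_T(x)\{m_1(x)-m_0(x)\}.
\]

\subsection{Accessible information and assumptions}
Source trial $k=1,\dots,K$ enrolls $N$ independent participants from its own law $W_k$ of $(X,Y_0,Y_1)$. The laws $W_k$ are drawn independently from an unknown distribution $\Pi$. The pooled law is $\bar W=\int W\,\Pi(dW)$, and $\bar P$ is its covariate margin.

The \emph{report} of a trial consists of the arm sizes $n_0,n_1$ and, in each arm, the separate empirical distributions of each covariate and of the observed outcome. It contains all arm-level means, variances and quantiles. For binary variables it is equivalent to the input of InMASS.

\begin{enumerate}
\item[(A1)] \textbf{Randomization}: The allocation is independent of $W_k$ and of the participants, and both arms are nonempty. The probabilities $\pi(a)=P(n_1=a)$ are known and satisfy $\pi(a)=\pi(N-a)$.
\end{enumerate}
We assume (A1) throughout, and define
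\[
\cA=\{a:\pi(a)>0\},\qquad J=|\cA|.
\]
Covariate shift has two natural forms.
\begin{enumerate}
\item[(A2)] \textbf{Pooled covariate shift}: $\bar W=\bar P\otimes Q$.
\item[(A2$^*$)] \textbf{Trialwise covariate shift}: $W_k=P_k\otimes Q$ almost surely, where $P_k$ is the covariate margin of $W_k$.
\end{enumerate}
\citet{hk} state covariate shift for the meta-analysis as a whole and allow trial-level random effects, as in (A2). Their simulations satisfy the stronger (A2$^*$). We also use two conditions.
\begin{enumerate}
\item[(C1)] \textbf{Overlap}: $\bar P(x)\ge\lambda>0$ for all $x\in\cX$.
\item[(C2)] \textbf{No extreme imbalance}: $N\ge8$ and $\cA\subset[N/4,3N/4]$.
\end{enumerate}
For a given $P_T$, we call $\delta_T$ \emph{identified} if it takes the same value in any two models that satisfy (A2), have $\bar P>0$, and give the report the same law.

\begin{example}[Bounded imbalance]
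The random allocation rule and completed permuted blocks give $n_0=n_1$, so $J=1$. An unfinished block of length $2b$, or a big stick design with tolerance $b$, gives $|n_1-n_0|\le b$ and $J\le b+1$ \citep{rl}. In these cases (C2) holds for large $N$.
\end{example}

\begin{example}[Unbounded imbalance]
Simple randomization by a fair coin and the biased coin of \citet{efron}, each conditioned on nonempty arms, give $J=N-1$.
\end{example}

\section{Methods}\label{sec-method}

\subsection{Overview}
The argument has three steps.
\begin{enumerate}
\item[(1)] \textbf{Extrapolation}: With $J$ arm sizes, joint moments of the outcome and up to $J$ covariates can be estimated without bias.
\item[(2)] \textbf{Confounding}: An interaction among more than $J+1$ variables affects the report in exactly the same way as a change in between-trial heterogeneity.
\item[(3)] \textbf{Confounding by covariates alone}: Under a rank condition, heterogeneity of the covariate laws is enough for step (2), up to an exponentially small error.
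\end{enumerate}
Positive constants $c,C$ may change from line to line. They never depend on $N$ or $K$.

\subsection{Recovering individual-level moments from arm means}
Let $h_1,\dots,h_r$ be functions bounded by one, each depending on a single covariate. Write $\bar h_{jm}$ and $\bar h_m$ for the means of $h_m$ in arm $j$ and in the whole trial, and $\bar y_j$ for the outcome mean in arm $j$. Choose distinct $a_1,\dots,a_r\in\cA$ and put $a_0=N$. Define the Lagrange weights $\ell_i=\prod_{i'\ne i}(1-a_{i'})/(a_i-a_{i'})$ and the statistic
\begin{equation}\label{eq-U}
U_j=\bar y_j\left[\ell_0\prod_{m=1}^r\bar h_m+\sum_{i=1}^r\ell_i\,\frac{\mathbf 1(n_j=a_i)}{\pi(a_i)}\prod_{m=1}^r\bigl\{\bar h_m+n_j(\bar h_{jm}-\bar h_m)\bigr\}\right].
\end{equation}

\begin{prop}[Unbiased recovery]\label{prop-U}
For every trial law $W$,
\[
\E[U_j\mid W]=\E_W\Bigl[Y_j\prod_{m=1}^r h_m(X)\Bigr].
\]
If $a_1,\dots,a_r\in[N/4,3N/4]$ and $\pi(a_i)\ge\pi_*$, then $\E U_j^2\le C_rN^{3r-2}/\pi_*$. Under simple randomization and for large $N$, an average of such statistics has second moment at most $C_rN^{2r-1}$. The same statements hold with $\bar y_j$ and $Y_j$ replaced by one.
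\end{prop}

Take $r=d$ and $h_m(X)=\mathbf 1(X_m=x_m)$. Averaging \eqref{eq-U} over trials gives unbiased estimators $\hat M_j(x)$ of $\bar P(x)m_j(x)$ and $\hat P(x)$ of $\bar P(x)$. Let $\hat m_j(x)=\hat M_j(x)/\max\{\hat P(x),\lambda\}$. Let $\hat\delta$ be the mean of $\hat m_1-\hat m_0$ over an independent sample of $n_T$ target covariate vectors.

\begin{theorem}[Polynomially many trials suffice]\label{th-upper}
Assume (A2) and (C1). Suppose that $d$ arm sizes in $[N/4,3N/4]$ each have probability at least $\pi_*$. Then, with $V_T=\mathrm{Var}_T\{m_1(X)-m_0(X)\}$,
\[
\{\E(\hat\delta-\delta_T)^2\}^{1/2}\le\Bigl(\frac{V_T}{n_T}\Bigr)^{1/2}+\frac{C_d}{\lambda}\Bigl(\frac{N^{3d-2}}{\pi_*K}\Bigr)^{1/2}.
\]
Under simple randomization and for large $N$, using the averaged statistics replaces $N^{3d-2}/\pi_*$ by $N^{2d-1}$.
\end{theorem}

The estimator needs no target outcomes, no outcome model, and no model for the source populations.

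\subsection{The identification threshold}
For the negative results it is enough to let $(Y_0,Y_1)$ range over a finite set $\cY$ on which $y_1-y_0$ is not constant. We treat this pair as a single coordinate. A trial law is then a table $w$ on $\cX\times\cY$, with $d+1$ coordinates. Write $w(u)=\sum_zw(z)u(z)$, and let $\cN$ be the space of real tables whose margins on every set of at most $J+1$ coordinates vanish.

We may suppose that both arms report the margins of all $d+1$ coordinates, because the actual report is a function of these. Given $n_1=a$, this extended report has generating function
\begin{equation}\label{eq-p}
p(w)=w(u)^a\,w(v)^{N-a},\qquad u(z)=\prod_{i=1}^{d+1}u_i(z_i),\quad v(z)=\prod_{i=1}^{d+1}v_i(z_i).
\end{equation}
Let $D=N^{-1}\partial$ denote scaled derivatives within the hyperplane $w(1)=1$. In particular, $D_g$ is the scaled derivative in direction $g$.

\begin{lemma}[Confounding identity]\label{lem-pde}
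Suppose that $1\notin\cA$. For each $g\in\cN$ there is an operator
\[
A_g=\sum_{2\le|\alpha|\le d+1}A_{g,\alpha}(w)D^\alpha
\]
such that $D_gp=A_gp$ for every function \eqref{eq-p} with $a\in\cA$. Its coefficients are real polynomials of degree at most $2d+2$ that do not depend on $a,u,v$. Under (C2), their coefficients are bounded uniformly in $N$ and $\cA$.
\end{lemma}

The left side of the identity moves the mean of $\Pi$ in direction $g$. The right side has no first-order term, so it changes only the spread and shape of $\Pi$. The reports cannot tell these changes apart.

\begin{theorem}[Exact indistinguishability]\label{th-amb}
Suppose that $1\notin\cA$. Let $w_0,w_1$ be strictly positive probability tables with $w_1-w_0\in\cN$, and let $\eta>0$. There are $\Pi_0,\Pi_1$ that give the report exactly the same law and for which $\bar W_1-\bar W_0$ is a positive multiple of $w_1-w_0$. Under (C2), they also satisfy
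\[
\|\bar W_i-w_i\|_\infty\le C/N,\qquad \Pi_i(\|W-w_i\|_\infty>\eta)\le C/N,\qquad i=0,1,
\]
where $C$ depends only on $w_0,w_1,\eta$.
\end{theorem}

\begin{theorem}[Identification threshold]\label{th-id}
For every $N\ge2$ and every $P_T$, the effect $\delta_T$ is identified if and only if $d\le J$ or $1\in\cA$.
\end{theorem}

Unless an arm can reveal a single participant, each possible arm size thus permits model-free adjustment for exactly one covariate.

\subsection{Exponential barrier under a common outcome model}
The distributions in Theorem \ref{th-amb} let the outcome model vary between trials. Assumption (A2$^*$) forbids this, and it restores identification for a simple reason: an arm whose members all happen to have $X=x$ has expected outcome mean $m_j(x)$. Such arms can be exponentially rare. We now show that an exponential cost is unavoidable.

A function has \emph{order} at most $r$ if it is a sum of functions that each depend on at most $r$ coordinates. The following condition concerns $Q$ and a set $E\subset\cX$. Until Section \ref{sec-cont}, one may take $E=\cX$.
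\begin{enumerate}
\item[(C3)] \textbf{Rank condition}: $Q>0$ on $\cX\times\cY$, and the only function $h$ of order at most $J+1$ with $\sum_yh(x,y)Q(y\mid x)=0$ for all $x\in E$ is $h=0$.
\end{enumerate}
In words, the outcome model implies no moment restriction on margins of order $J+1$.

\begin{theorem}[All nearby outcome models are hidden]\label{th-exp}
Fix $J$, a pair $(Q,E)$ satisfying (C3), and $\lambda,\eta>0$. There are $c,\ep_0,N_0>0$ with the following property. Let $N\ge N_0$, let (C2) hold, and let $P^\circ\ge\lambda$ be any covariate law. For every outcome law $Q'$ with $\|Q'-Q\|_\infty\le\ep_0$, there is a distribution $\Lambda_{Q'}$ on
\[
\{P:\|P-P^\circ\|_\infty\le\eta,\ P=P^\circ\text{ outside }E\}
\]
such that the law $R_{Q'}$ of a report from $P\otimes Q'$, $P\sim\Lambda_{Q'}$, satisfies
\[
\mathrm{TV}(R_{Q'},R_Q)\le e^{-cN}.
\]
\end{theorem}

The radius $\ep_0$ does not shrink with $N$. The constants are also uniform in $P^\circ$. The theorem can therefore be applied trial by trial to widely different populations, even if each is known to within $\eta$.

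\begin{prop}[The rank condition is generic]\label{prop-gen}
Condition (C3) holds with $E=\cX$ in each of the following cases.
\begin{enumerate}
\item[(i)] There are $d\ge2J+2$ binary covariates, $\cY=\{(0,0),(0,1)\}$, and $Q$ lies outside a null set.
\item[(ii)] There are $d\ge J+2$ covariates with $q\ge2d$ levels each, $\cY$ is as in (i), and $Q$ lies outside a null set.
\item[(iii)] There are $d\ge3J+3$ binary covariates, and $Y_0,Y_1$ are binary and conditionally independent with $\operatorname{logit}m_j(x)=\alpha_j+\beta_j^\top x$. The coefficients lie outside a null set.
\end{enumerate}
\end{prop}

Let $K^*(\ep)$ be the least $K$ for which some estimator based on the reports and on known $P_T$ has root mean squared error at most $\ep$ in every model satisfying (A2$^*$) and (C1).

\begin{corollary}[Cost and value of borrowing]\label{cor}
Fix $J$ and $\lambda<1/|\cX|$. Assume (C2), let $Q$ satisfy (C3), and let $N$ be large.
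\begin{enumerate}
\item[(i)] For all sufficiently small $\ep>0$,
\[
e^{cN}\le K^*(\ep)\le\lceil8\ep^{-2}\lambda^{-N}\rceil.
\]
In case (iii) of Proposition \ref{prop-gen}, the lower bound holds even if the outcome model is known to be logistic.
\item[(ii)] In the setting of Theorem \ref{th-exp}, let $\hat\delta\in[-1,1]$ use the target IPD and $K$ reports. There is an estimator $\tilde\delta$ that uses no source data and satisfies, simultaneously for all $\|Q'-Q\|_\infty\le\ep_0$,
\[
\E_{Q'}(\tilde\delta-\delta_T)^2\le\sup_\Lambda\E_{Q',\Lambda}(\hat\delta-\delta_T)^2+4Ke^{-cN}.
\]
Here $\Lambda$ ranges over distributions of source covariate laws within $\eta$ of $P^\circ$.
\end{enumerate}
\end{corollary}

By (ii), the reports lower the minimax risk near $Q$ by at most $4Ke^{-cN}$. Covariate shift alone therefore cannot give a uniform variance ratio of order $K^{-1}$.

\subsection{Extension to continuous covariates}\label{sec-cont}
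Now let $X\in[0,1]^d$, with $P_T$ known.

\begin{theorem}\label{th-cont}
\begin{enumerate}
\item[(i)] Assume (A2) and simple randomization. Suppose that $m_0,m_1$ are $L$-Lipschitz and that $\bar P$ has a density between $\lambda$ and $1/\lambda$. For each $\ep>0$ there is $C=C(\ep,d,L,\lambda)$ such that, if $N\ge C$ and $K\ge N^C$, arm sizes and arm means alone give root mean squared error at most $\ep$.
\item[(ii)] Fix $J$, $d\ge J+2$ and $\eta>0$, and let $P_T$ be uniform. There are two outcome laws with $C^\infty$ regressions and different values of $\delta_T$ that have the following property. For all large $N$, under (C2), they admit source models satisfying (A2$^*$), with all covariate densities in $[1-\eta,1+\eta]$, whose report laws are within $e^{-cN}$ in total variation.
\end{enumerate}
\end{theorem}

In (ii) the report lists the sorted values of every covariate in each arm. Adding further marginal moments or quantiles to a baseline table cannot remove the barrier.

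\section{Numerical illustrations}\label{sec-num}
Both illustrations are analytic calculations for exactly balanced arms and two covariates coded as $\pm1$.

\subsection{The smallest confounding identity}
Add one binary outcome, also coded as $\pm1$. Parametrize tables by their moments $\mu_S$, $\emptyset\ne S\subset\{1,2,3\}$, and let $N=2n\ge4$. Up to a constant factor,
\[
p=\Bigl(1+\sum_S\mu_S\prod_{i\in S}s_i\Bigr)^n\Bigl(1+\sum_S\mu_S\prod_{i\in S}t_i\Bigr)^n.
\]
Put $A=s_1s_2s_3+t_1t_2t_3$ and $B=\prod_i(s_i+t_i)-A$. At $\mu=0$,
\begin{align*}
\partial_{123}p&=nA,\\
(\partial_{12}\partial_3+\partial_{13}\partial_2+\partial_{23}\partial_1)p&=3n(n-1)A+n^2B,\\
\partial_1\partial_2\partial_3p&=n(n-1)(n-2)A+n^2(n-1)B.
\end{align*}
Eliminating $B$ gives an instance of Lemma \ref{lem-pde} at the uniform table:
\[
(N-1)\partial_{123}p=(\partial_{12}\partial_3+\partial_{13}\partial_2+\partial_{23}\partial_1)p-\frac{2}{N-2}\,\partial_1\partial_2\partial_3p.
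\]
A three-way interaction is thus imitated by a between-trial covariance, of order $1/N$, between prevalences and pairwise associations, together with a smaller third-order term.

\subsection{A sign reversal}
Let the source covariates be uniform, and let $P_T(x)=(1+x_1x_2/2)/4$. The density ratio is then $1/2$ or $3/2$. Take conditionally independent outcomes in $\{0,1\}$ with
\[
m_0(x)=0.5,\qquad m_1(x)=0.5\pm0.4\,x_1x_2.
\]
The two tables have the same two-way margins. Theorem \ref{th-amb} gives two models satisfying (A2), with identical report laws, in which
\[
\delta_T=0.2+O(N^{-1})\qquad\text{and}\qquad\delta_T=-0.2+O(N^{-1}).
\]
No number of reports distinguishes them. Had the same populations been randomized by a fair coin, Theorem \ref{th-upper} would separate them with $O(N^3)$ reports.

\section{Discussion}\label{sec-disc}
Whether marginal summaries can replace IPD under covariate shift depends on how the source trials were randomized. Random variation in arm size separates within-trial associations from between-trial heterogeneity. Restricted randomization removes most of this variation, and Theorem \ref{th-id} states exactly how much is needed.

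For practice, the negative results matter most. Theorem \ref{th-exp} shows that the precision gained from reconstructed IPD must come from assumptions beyond covariate shift. A correct linear model is one such assumption, and it violates (C3). A correct logistic model need not be enough. The positive result also requires far more trials than a typical meta-analysis contains, and we do not claim that its exponent is optimal.

Several cases remain open. Under (A2$^*$), we have not decided between polynomial and exponential cost for $d=J+1$, or for binary covariates with $J<d<2J+2$. We have also not determined the cost for $d\le J+1$ continuous covariates with bounded imbalance when only means and variances are reported. Subgroup tables, allocation that depends on covariates, and trial sizes that vary independently of the populations can carry additional information and lie outside our lower bounds.

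\appendix
\section{Appendix}\label{app}

\subsection{Proofs for estimation and identification}
We write $(t)_l=t(t-1)\cdots(t-l+1)$.

\begin{proof}[Proof of Proposition \ref{prop-U}]
Condition on $W$ and index participants by superscripts. For $1\le a\le N$, let
\[
G(a)=\E\Bigl[Y_j^{(1)}\prod_{m=1}^r\Bigl\{\bar h_m+\sum_{i\le a}\bigl(h_m(X^{(i)})-\bar h_m\bigr)\Bigr\}\Bigr].
\]
Expand the product. By exchangeability, the expectation of a term depends only on which indices coincide with one another or with $1$. A pattern with $b\le r$ distinct indices other than $1$ occurs $(a-1)_b$ times. Hence $G$ is a polynomial of degree at most $r$.

By (A1) and exchangeability, $\E U_j=\sum_{i=0}^r\ell_iG(a_i)$. Lagrange interpolation shows that this equals $G(1)$, which is the stated moment.

Given the allocation, $n_j(\bar h_{jm}-\bar h_m)=\sum_ic_ih_m(X^{(i)})$ with $|c_i|\le1$ and $\sum_ic_i=0$. It is a sum of bounded independent centered variables, so its moment of order $2r$ is $O(N^r)$. By H\"older's inequality, each product in \eqref{eq-U} has conditional second moment $O(N^r)$. For nodes in $[N/4,3N/4]$ we have $|\ell_0|\le3^r$ and $|\ell_i|\le4N^{r-1}$. This gives the first bound.

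Under simple randomization, let $M=\lfloor\sqrt N\rfloor$. Average \eqref{eq-U} over the $M$ disjoint node sets $a_i=\lfloor N/2\rfloor+t+(i-1)M$, $0\le t<M$. These nodes have $\pi(a_i)\ge c/M$ and $|\ell_i|\le CN^{(r-1)/2}$. At most one indicator is nonzero, and its coefficient in the average is $O(N^{(r-1)/2})$. The second bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-upper}]
Since $0\le m_j\le1$ and $\bar P\ge\lambda$,
\[
|\hat m_j-m_j|\le\lambda^{-1}\bigl(|\hat M_j-\bar Pm_j|+|\hat P-\bar P|\bigr).
\]
Proposition \ref{prop-U} and independence of the trials bound the root mean square of the right side, at each $x$, by the second term of the theorem. Averaging over the independent target sample preserves this bound. The target sample mean of $m_1-m_0$ has variance $V_T/n_T$, and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-pde}]
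Fix a reference level $o_i$ for each coordinate, and let $e_z$ denote a point mass. The tables
\begin{equation}\label{eq-g}
g=\bigotimes_{i\in I}(e_{z_i}-e_{o_i})\otimes\bigotimes_{i\notin I}e_{o_i},\qquad z_i\ne o_i,
\end{equation}
form a basis of all tables. Taking the margin on a coordinate set $S$ annihilates those with $I\not\subset S$ and is injective on the span of the rest. Thus those with $|I|\ge J+2$ form a basis of $\cN$, and it suffices to treat one of them.

\emph{Step 1: a family of tensors.} For product functions $u,v$, put
\[
\Delta_i(u,v)=\begin{cases}u_i(z_i)v_i(o_i)-u_i(o_i)v_i(z_i),&i\in I,\\ u_i(o_i)v_i(o_i),&i\notin I,\end{cases}\qquad \Delta=\prod_i\Delta_i.
\]
Then $\Delta(v,u)=(-1)^{|I|}\Delta(u,v)$ and $\Delta(u,1)=g(u)$.

For $0\le l\le|I|-2$, choose a map $\sigma$ from the coordinates to $\{1,\dots,l+1\}$ whose restriction to $I$ is onto. Define a tensor $\tau_l(w)$, in the $(l+2)$-fold tensor power of the space of tables, by its values on product functions:
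\[
\tau_l(w)(u^0,\dots,u^{l+1})=\prod_i\Delta_i(u^0,u^{\sigma(i)})\prod_{m=1}^lw(\tilde u^m).
\]
Here the $i$th factor of the product function $\tilde u^m$ is the $m$th member of the list $u_i^1,\dots,u_i^{l+1}$ after $u_i^{\sigma(i)}$ is deleted. The expression is linear in every $u_i^s$, so it does define a tensor. It vanishes whenever $u^0=u^s$ for some $s\ge1$.

Let $b=N-a$, and regard $p$ as a homogeneous polynomial on the space of all tables. In its derivative of order $l+2$, each slot acts on either $w(u)^a$ or $w(v)^b$. After contraction with $\tau_l(w)$, only the assignments $(u,v,\dots,v)$ and $(v,u,\dots,u)$ survive. Therefore
\begin{equation}\label{eq-tau}
\nabla^{l+2}p[\tau_l(w)]=ab\,\{(b-1)_l+(-1)^{|I|}(a-1)_l\}\,\Delta(u,v)\,w(u)^{a-1}w(v)^{b-1}.
\end{equation}

\emph{Step 2: cancellation at all possible arm sizes.} Define $F$ and $c_l$ by
\[
F(t)=\Bigl(\frac tN-\frac12\Bigr)^{|I|-2-J}\prod_{a'\in\cA}\frac{t-a'}N=\sum_{l=0}^{|I|-2}c_lN^{-l}(t-1)_l.
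\]
The $c_l$ are bounded uniformly in $N$, because $N^{-l}(t-1)_l$ is a monic polynomial in $t/N$ with bounded coefficients. Symmetry of $\cA$ gives $F(N-t)=(-1)^{|I|}F(t)$. Since $F(a)=F(b)=0$, equation \eqref{eq-tau} implies
\begin{equation}\label{eq-hom}
\sum_lc_lN^{-l-2}\,\nabla^{l+2}p[\tau_l(w)]=0.
\end{equation}

\emph{Step 3: restriction to $w(1)=1$.} In every slot, split a table $f$ as $\{f-f(1)w\}+f(1)w$. The first part is tangent to the hyperplane. Euler's identity gives
\[
\nabla^{l+2}p[f_1,\dots,f_s,w,\dots,w]=(N-s)_{l+2-s}\nabla^sp[f_1,\dots,f_s].
\]
Thus \eqref{eq-hom} becomes an equation in the tangential derivatives $D^\alpha p$, $|\alpha|\le|I|$. Its coefficients are polynomials in $w$ of degree at most $2|I|$ with bounded coefficients.

The term of order zero vanishes, since $\tau_l(w)(1,\dots,1)=0$. For order one, contract all slots but one with the function $1$. Slot $0$ yields $g$. Any other slot yields zero if $l\ge1$, and $(-1)^{|I|}g$ if $l=0$. Using $(N-1)_{l+1}=(N-1)(N-2)_l$ and $c_0=F(1)$, the first-order term is
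\[
\frac{N-1}N\{F(N-1)+(-1)^{|I|}F(1)\}D_gp=\frac{2(N-1)}NF(N-1)D_gp.
\]
Since $1\notin\cA$, we have $N\ge4$ and $F(N-1)\ne0$. Under (C2), $F(N-1)\ge8^{-d}$. Dividing by the coefficient of $D_gp$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-amb}]
Let $g=w_1-w_0$. Choose a smooth even probability density $\varphi$ on the tables of mass zero. Take its support in the $\eta$-ball, and so small that $\bar\varphi(w)=\int_0^1\varphi(w-w_0-sg)\,ds$ is supported on positive tables.

The probability $p(w)$ of any report value is a linear combination of functions \eqref{eq-p}. Hence $\partial_gp=NA_gp$, and integration by parts gives
\[
\int\{\varphi(w-w_1)-\varphi(w-w_0)\}p(w)\,dw=\int\bar\varphi\,\partial_gp\,dw=\int\psi p\,dw,\qquad\psi=NA_g^*\bar\varphi,
\]
where $A_g^*$ is the formal adjoint. Because $A_g$ annihilates affine functions, $\int\psi=0$ and $\int w\psi=0$. Put $\gamma=\int\psi_+=\int\psi_-$, and let $\Pi_0,\Pi_1$ have densities
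\[
\frac{\varphi(w-w_0)+\psi_+(w)}{1+\gamma},\qquad\frac{\varphi(w-w_1)+\psi_-(w)}{1+\gamma}.
\]
They give each report value the same probability, and $\bar W_1-\bar W_0=g/(1+\gamma)$. Every term of $A_g$ contains at least two factors $N^{-1}$. Under (C2) we therefore have $\gamma\le C/N$, which gives the remaining bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-id}]
If $1\in\cA$, reports with $n_j=1$ reveal the law of $(X,Y_j)$ under $\bar W$. If $d\le J$, Proposition \ref{prop-U} determines $\bar P$ and $\bar Pm_j$. In both cases $\delta_T$ is identified.

Otherwise, let $\cY=\{(0,0),(0,1)\}$, and choose the reference covariate cell $o$ with $P_T(o)>0$. Take $g$ as in \eqref{eq-g}, with $I$ containing all $d+1\ge J+2$ coordinates. Then $g=g_X\otimes(e_{(0,1)}-e_{(0,0)})$ with $g_X(o)\ne0$.

Apply Theorem \ref{th-amb} to two positive tables that differ by a small multiple of $g$. Mix each $\Pi_i$, with weight $1/2$, with a common point mass at a positive table $w'$. The report laws still agree. The two pooled laws have a common covariate margin $\bar P$, and they define two outcome laws through (A2). The resulting effects differ by a nonzero multiple of
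\[
\sum_xg_X(x)P_T(x)/\bar P(x).
\]
This rational function of $\bar P$ has a pole along $\bar P(o)=0$, so it cannot vanish on an open subset of the simplex. As $w'$ varies, $\bar P$ ranges over such a subset. Some choice of $w'$ therefore gives different effects.
\end{proof}

\subsection{Proofs for the exponential barrier}
The next lemma turns the confounding identity into a change of prior along a prescribed set of directions $\theta$.

\begin{lemma}\label{lem-wkb}
Let $\Omega$ be the complex polydisc of radius $2\rho\le1$ about the origin in variables $(s,\theta,\nu)$, where $s$ is scalar. Let $A_l$ and $B$ be operators in $(D_\theta,D_\nu)$, with one $A_l$ for each coordinate $\nu_l$. Assume that their coefficients are holomorphic, bounded by $M_0$ on $\Omega$, and real at real points. Assume that $A_l$ has only terms of orders $2,\dots,k$ and that $B$ has only terms of order one.

For each $\eta>0$ there are $s_0,c,N_0>0$ and a real cube $\Theta\subset\{\|\theta\|_\infty\le\eta\}$, depending only on $\rho,M_0,k,\eta$ and the dimensions, with the following property. For $N\ge N_0$ and $0\le s\le s_0$ there are probability densities $\kappa_s$ on $\Theta$, with $\kappa_0\propto e^{-N|\theta|^2/2}$, such that
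\[
\Bigl|\int_\Theta\kappa_s\,q(s,\theta,0)\,d\theta-\int_\Theta\kappa_0\,q(0,\theta,0)\,d\theta\Bigr|\le e^{-cN}\sup_\Omega|q|
\]
for every bounded holomorphic $q$ satisfying $D_{\nu_l}q=A_lq$ for all $l$ and $D_sq=Bq$.
\end{lemma}

\begin{proof}
Assume $\sup_\Omega|q|\le1$. We choose small constants $r,\rho_1,\omega,\ep,s_0$ in that order, with $r\le1$ and $\ep\le\rho r/4$. On the polydisc of radius $\rho$, Cauchy's inequality gives
\begin{equation}\label{eq-cauchy}
|D^\alpha q|\le\{|\alpha|/(N\rho)\}^{|\alpha|}\le(r/2)^{|\alpha|}\qquad(|\alpha|\le2\ep N).
\end{equation}

\emph{Step 1: eliminate the derivatives in $\nu$.} Give a finite expression $\sum_\alpha S_\alpha(s,\theta)(D^\alpha q)(s,\theta,0)$ the norm $\sum_\alpha r^{|\alpha|}\sup|S_\alpha|$, with suprema over radius $\rho$. A term $S_\alpha D^\beta D_{\nu_l}q$ equals $S_\alpha D^\beta A_lq$, which we expand by Leibniz's rule. The derivative $\partial^\gamma$ of a coefficient of $A_l$ is bounded by $M_0\gamma!\rho^{-|\gamma|}$, and $\binom\beta\gamma\gamma!\le|\beta|^{|\gamma|}$. Since all terms of $A_l$ have order at least two, this replacement multiplies the norm by at most
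\[
Cr\sum_\gamma\Bigl(\frac{|\beta|}{N\rho r}\Bigr)^{|\gamma|}\le C'r\qquad\text{if }|\beta|\le\ep N.
\]
Fix $r$ with $C'r\le1/2$.

Start from $Bq$ and repeat the following operation. Discard the terms of order above $\ep N$, set aside the remaining terms that contain no $D_\nu$, and replace all other terms as above. After $N$ rounds, discard what is left. The norm still being processed halves in each round, and no order exceeds $\ep N+k\le2\ep N$ for large $N$. By \eqref{eq-cauchy}, the discarded terms total $O(2^{-\ep N})$. Hence, at $\nu=0$,
\begin{equation}\label{eq-H}
D_sq=Hq+O(2^{-\ep N}),\qquad H=\sum_{|\alpha|\le\ep N}H_\alpha(s,\theta)D_\theta^\alpha,\qquad\sum_\alpha r^{|\alpha|}\sup|H_\alpha|\le C_0.
\end{equation}
The operator $H$ is real and does not depend on $q$. The constant $C_0$ does not depend on $\ep$ or $N$.

\emph{Step 2: choose the exponent.} The function $H(s,\theta,\zeta)=\sum_\alpha H_\alpha\zeta^\alpha$ is bounded by $C_0$ when $\|\zeta\|_\infty<r$. Consider
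\[
\partial_s\Phi+H(s,\theta,-\nabla_\theta\Phi)=0,\qquad\Phi(0,\theta)=-\tfrac12\textstyle\sum_i\theta_i^2.
\]
The Cauchy--Kovalevskaya theorem, proved by majorants \citep[Chapter 3]{john}, gives a holomorphic solution whose radius and bound depend only on $\rho,r,C_0$ and the dimension. The solution is real at real points, and $\nabla_\theta\Phi(0,0)=0$. We can therefore fix $\rho_1\le\rho/2$, independently of $\ep$ and $N$, so that $|\partial_{\theta_i}\Phi|\le r/2$ and $|\partial_s\Phi|\le C_0$ on radius $2\rho_1$. Put $\omega=\min(\eta,\rho_1/2)$, and let $\Theta$ be the cube $\|\theta\|_\infty\le\omega$.

\emph{Step 3: choose a positive amplitude.} Write $H^*f=\sum_\alpha(-D_\theta)^\alpha(H_\alpha f)$. Collect the explicit powers of $N^{-1}$ in
\[
e^{-N\Phi}H^*(e^{N\Phi}f)=\sum_\alpha(-\nabla_\theta\Phi-N^{-1}\nabla_\theta)^\alpha(H_\alpha f)=\sum_{0\le m\le\ep N}N^{-m}L_mf.
\]
By Step 2, $L_0$ is multiplication by $-\partial_s\Phi$. For each $\alpha$, the operator $L_m$ contains at most $2^{|\alpha|}$ compositions of $m$ derivatives and $|\alpha|-m$ multiplications by components of $\nabla_\theta\Phi$. Let $\|\cdot\|_t$ be the supremum over radius $t\le2\rho_1$ in $\theta$. Using Cauchy's inequality with a loss of radius $t'/m$ at each derivative, we obtain
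\begin{equation}\label{eq-L}
\|L_mf\|_{t-t'}\le C_0\{2m/(rt')\}^m\|f\|_t,\qquad 0<t'<t.
\end{equation}

For sequences $\mathbf m=(m_1,\dots,m_j)$ of integers in $[1,\ep N]$, define $\Gamma_\emptyset=1$ and
\[
\Gamma_{\mathbf m}(s)=-N^{1-m_1}\int_0^sL_{m_1}\Gamma_{(m_2,\dots,m_j)}(s')\,ds'.
\]
Let $M=\sum_im_i$ and $C_1=2/(r\rho_1)$. Apply \eqref{eq-L} with $t'=\rho_1m_i/M$ at the $i$th operator. For $0\le s\le s_0$ and $M\le2\ep N$, this gives
\[
\|\Gamma_{\mathbf m}\|_{\rho_1}\le N^{j-M}(C_1M)^M\frac{(C_0s_0)^j}{j!}\le e^M(2C_1\ep)^{M-j}(C_0C_1s_0)^j\le8^{-M},
\]
provided $2eC_1\ep\le1/8$ and $eC_0C_1s_0\le1/8$. Here we used $M^j/j!\le e^M$. The same argument gives $\|\partial_s\Gamma_{\mathbf m}\|_{\rho_1}\le(M/s_0)8^{-M}$.

Let $\Gamma$ be the sum of the $\Gamma_{\mathbf m}$ with $0\le M\le\ep N$. There are at most $2^{M-1}$ sequences with sum $M\ge1$, so $|\Gamma-1|\le1/6$. In $\partial_s\Gamma+\sum_{m\ge1}N^{1-m}L_m\Gamma$, all terms cancel except terms $-\partial_s\Gamma_{\mathbf m}$ with $\ep N<M\le2\ep N$. Thus $\tilde\kappa=\Gamma e^{N\Phi}$ is positive at real points and satisfies
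\begin{equation}\label{eq-adj}
|\partial_s\tilde\kappa+NH^*\tilde\kappa|\le Cs_0^{-1}2^{-\ep N}e^{NC_0s_0}\qquad\text{on }\Theta.
\end{equation}

\emph{Step 4: integrate by parts.} Decrease $\ep$ so that the complex $\ep/r$-neighborhood of $\partial\Theta$ lies within radius $\rho_1$ and has $\operatorname{Re}\sum_i\theta_i^2\ge\omega^2/2$. For $|\beta|\le\ep N$, Cauchy's inequality then gives
\[
|D^\beta(H_\alpha\tilde\kappa)|\le2r^{|\beta|}\sup|H_\alpha|\,e^{N(C_0s_0-\omega^2/4)}\qquad\text{on }\partial\Theta.
\]
Moving $D^\alpha$ from $q$ to $H_\alpha\tilde\kappa$ in an integral over $\Theta$ takes $|\alpha|\le N$ integrations by parts. Each produces boundary integrals of $N^{-1}D^\beta(H_\alpha\tilde\kappa)D^\gamma q$ with $|\beta|+|\gamma|=|\alpha|-1$. By \eqref{eq-cauchy} and \eqref{eq-H}, their sum over all $\alpha$ is $O(e^{N(C_0s_0-\omega^2/4)})$. Combining this with \eqref{eq-H} and \eqref{eq-adj},
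\[
\Bigl|\frac d{ds}\int_\Theta\tilde\kappa\,q(s,\theta,0)\,d\theta\Bigr|\le CNs_0^{-1}e^{NC_0s_0}\bigl(2^{-\ep N}+e^{-N\omega^2/4}\bigr).
\]
Finally choose $s_0\le\rho_1$ so small that the right side is at most $e^{-cN}$ for large $N$.

The function $q=1$ satisfies the equations. Hence $\int_\Theta\tilde\kappa$ stays within $e^{-cN}$ of its initial value, which is bounded below by a negative power of $N$. Normalizing $\tilde\kappa$ and decreasing $c$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-exp}]
We may assume $\eta\le\lambda/2$. The annihilator of $\cN$ consists of the functions of order at most $J+1$. Thus (C3) says that $\cN$ and the tables $f\otimes Q$, with $f$ supported on $E$, together span all tables. Choose a basis $\{g_l\}$ of $\cN$. Choose mass-zero $f_i$ supported on $E$ so that $\{f_i\otimes Q\}\cup\{g_l\}$ is a basis of the tables of mass zero.

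Let $\|\dot Q\|_\infty\le1$ and $\sum_y\dot Q(y\mid x)=0$ for every $x$. Set
\[
w(s,\theta,\nu)=\Bigl(P^\circ+\sum_i\theta_if_i\Bigr)\otimes(Q+s\dot Q)+\sum_l\nu_lg_l.
\]
For all complex $s$ in a fixed small disc, $(\theta,\nu)$ are affine coordinates on $w(1)=1$. The inverse coordinate change is holomorphic in $s$ and uniformly bounded.

For $p$ as in \eqref{eq-p}, put $q=p\circ w$. Lemma \ref{lem-pde} gives $D_{\nu_l}q=A_lq$. Since the coordinates are affine, $A_l$ still has only terms of orders $2,\dots,d+1$. Expanding $\partial_sw$ in the coordinate directions gives $D_sq=Bq$ with $B$ of order one. These operators do not depend on $a,u,v$, and their coefficients are bounded uniformly in $N,\cA,P^\circ,\dot Q$.

Apply Lemma \ref{lem-wkb} with $\Theta$ so small that $\|\sum_i\theta_if_i\|_\infty\le\eta$ on it. Let $\ep_0=\min(s_0,\min Q/2)$. Write $Q'=Q+s\dot Q$ with $s=\|Q'-Q\|_\infty$, and let $\Lambda_{Q'}$ be the law of $P^\circ+\sum_i\theta_if_i$ under $\kappa_s$. The law $\Lambda_Q$ does not depend on $\dot Q$.

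It remains to pass to total variation. Given $n_1=a$, the extended report is a vector of counts of non-reference levels. It lies in $\{0,\dots,N\}^{m}$ for a fixed $m$. Its characteristic function at $\xi\in[-\pi,\pi]^m$ has the form \eqref{eq-p}.

If $\|\xi\|_\infty\le\xi_0$, then $|w(u)|,|w(v)|\le1+C\xi_0$ on $\Omega$. Hence $\sup_\Omega|q|\le e^{C\xi_0N}$. For a small fixed $\xi_0$, Lemma \ref{lem-wkb} shows that the two mixture characteristic functions differ by at most $e^{-cN/2}$.

If $\|\xi\|_\infty>\xi_0$, then one of $u,v$ has a phase difference of at least $\xi_0$ between two cells that differ in one coordinate. Under both mixtures, all cell probabilities are bounded below. Thus $|w(u)|$ or $|w(v)|$ is at most $1-c$, and the other is at most one. Both arms have at least $N/4$ members, so both characteristic functions are exponentially small.

Fourier inversion bounds the difference of each point probability by $e^{-cN}$. Summing over the $(N+1)^m$ points, averaging over $a$, and decreasing $c$ completes the proof.
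\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-gen}]
Condition (C3) is the injectivity of a linear map, and so the nonvanishing of a Gram determinant. In each case this determinant is real-analytic in the parameters. One parameter value where it is nonzero therefore suffices. Code binary covariates as $\pm1$ and write $\chi_S=\prod_{i\in S}x_i$.

(i) Write $h=h_0(x)+y_1h_1(x)$, where $h_0,h_1$ have orders at most $J+1$ and $J$. Take $m_1=1/2+\chi/4$ with $\chi=x_1\cdots x_d$. The conditional mean of $h$ is $h_0+h_1/2+\chi h_1/4$. Every monomial of $\chi h_1$ has degree at least $d-J>J+1$. If the conditional mean vanishes, then $h_1=0$ and hence $h_0=0$.

(ii) Identify the levels with $\mathbb Z_q$ and put $\sigma(x)=\sum_ix_i\bmod q$. A function $f(x)$ of order at most $d-1$ satisfies
\[
\sum_{S\subset\{1,\dots,d\}}(-1)^{|S|}f(x+1_S)=0.
\]
If $f$ vanishes on $d$ consecutive level sets of $\sigma$, this identity shows that it vanishes on the next one, and hence everywhere. Let $m_1=1/4$ on $d$ consecutive level sets and $m_1=3/4$ on another $d$ consecutive level sets. If $h_0+m_1h_1$ vanishes on these sets, then $h_0+h_1/4$ and $h_0+3h_1/4$ vanish identically, because $J+1\le d-1$. Thus $h=0$.

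(iii) We need linear independence of the monomials of degree at most $J+1$ together with $m_0$, $m_1$ and $m_0m_1$ times the monomials of degree at most $J$. This property is open and is unaffected by rescaling $m_0$ or $m_1$.

It holds for $m_0=\chi_S$ and $m_1=\chi_{S'}$ with $|S|=|S'|=2J+2$ and $|S\cap S'|=J+1$. Indeed, the sets $\emptyset,S,S',S\triangle S'$ are at mutual Hamming distance $2J+2$, so all the resulting monomials are distinct. These two functions are limits of rescaled products $\prod_i(1+b_{ji}x_i)$. The Gram determinant for such products is therefore a nonzero polynomial in $b$, and it is nonzero at some $b\in(-1,1)^{2d}$. Those products are in turn limits of rescaled logistic functions, with $\beta_{ji}=\operatorname{artanh}b_{ji}$ and $\alpha_j\to-\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Apply Theorem \ref{th-exp} with $P^\circ$ uniform and $\eta=1/|\cX|-\lambda$. Choose $Q'$ within $\ep_0$ of $Q$ so that the effects differ by a constant $\Delta>0$. In the logistic case, obtain $Q'$ by changing $\alpha_1$. If $Ke^{-cN}\le1/2$, the two laws of the $K$ reports are within $1/2$ in total variation. Le Cam's two-point bound then gives worst-case mean squared error at least $\Delta^2/16$. This proves the lower bound for $\ep<\Delta/4$, after decreasing $c$.

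For the upper bound, average $\bar y_j$ over the $B$ trials in which every member of arm $j$ has $X=x$, and use zero if $B=0$. This event can be read from the report. By Jensen's inequality its probability is at least $\E[P_k(x)^N]\ge\lambda^N$. Under (A2$^*$), the mean squared error for $m_j(x)$ is at most $\E[2/(B+1)]\le2/(K\lambda^N)$. The plug-in estimator of $\delta_T$ therefore has mean squared error at most $8/(K\lambda^N)$.

(ii) Let $\tilde\delta$ be the average of $\hat\delta$ over $K$ artificial reports drawn from $R_Q$, with the target data held fixed. By Jensen's inequality, its risk is at most that of $\hat\delta$ computed from the artificial reports. Replacing these by reports from $R_{Q'}$ changes the risk by at most $4Ke^{-cN}$, since the loss lies in $[0,4]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-cont}]
(i) The proof of Proposition \ref{prop-U} does not use finiteness of $\cX$. For $t\in\{0,\dots,q\}^d$, consider the Bernstein polynomials
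\[
B_t(x)=\prod_i\binom q{t_i}x_i^{t_i}(1-x_i)^{q-t_i},\qquad \mu_{jt}=\frac{\E_{\bar W}[Y_jB_t(X)]}{\E_{\bar W}[B_t(X)]}.
\]
The density bounds and the variance of the beta distribution give $|\mu_{jt}-m_j(t/q)|\le C/\sqrt q$. The binomial variance then gives
\[
\sup_x\Bigl|\sum_t\mu_{jt}B_t(x)-m_j(x)\Bigr|\le C/\sqrt q.
\]
Fix $q$ so that this is at most $\ep/4$. Each $B_t$ is a constant times a product of $r=dq$ factors $x_i$ or $1-x_i$, so its statistic \eqref{eq-U} uses only arm means and sizes. The denominators of the $\mu_{jt}$ are at least $\lambda(q+1)^{-d}$. As in Theorem \ref{th-upper}, each $\mu_{jt}$ can be estimated with mean squared error $O(N^{2r-1}/K)$. Integrating against $P_T$ proves the claim.

(ii) Let $q=6d+1$. Take a smooth partition of unity $b_0,\dots,b_{q-1}$ on $[0,1]$, with each $b_l\ge0$ not identically zero and $b_lb_{l'}=0$ for $|l-l'|>1$. For a latent class $t\in\{0,\dots,q-1\}^d$, put $B_t(x)=\prod_ib_{t_i}(x_i)$ and $P^\circ(t)=\int B_t$. Given $t$, draw $X$ from the density $B_t/P^\circ(t)$, draw $Y_1$ independently as Bernoulli$(\mu_t)$, and set $Y_0=0$.

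With $\sigma(t)=\sum_it_i\bmod q$, define
\[
\mu_t=\begin{cases}1/4,&0\le\sigma(t)<3d,\\ 3/4,&3d\le\sigma(t)<6d,\\ 1/2,&\sigma(t)=6d,\end{cases}\qquad E=\{t:\sigma(t)\in[d,2d)\cup[4d,5d)\}.
\]
The proof of Proposition \ref{prop-gen}(ii) verifies (C3) for the latent table and this $E$. Apply Theorem \ref{th-exp}, with an alternative $\mu'$ that slightly increases $\mu_t$ where $\sigma(t)=6d$. Choose the neighborhood of $P^\circ$ so small that all mixture densities of $X$ lie in $[1-\eta,1+\eta]$.

We check that the regression on $X$ is the same in every trial. The classes with $B_t(x)>0$ differ by at most one in each coordinate. If one of them lies in $E$, they all have the same outcome mean, so their weights do not matter. If none lies in $E$, their weights are $P^\circ(t)$. The regression is therefore $\sum_t\mu_tB_t(x)$ in every trial of the first model, and $\sum_t\mu_t'B_t(x)$ in every trial of the second. Both functions are smooth, and their integrals differ.

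Finally, the coordinates of $X$ are generated independently from the corresponding coordinates of $t$. The continuous report can thus be simulated from the latent margins by the same random mechanism in both models. This cannot increase total variation.
\end{proof}

\end{document}
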